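# Statistical Equivalence of Linear Gaussian DAGs with Latent Variables Is ∀∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A search guided by a score cannot choose between two models that receive the same score on every data set, so it is important to know when that happens. For directed acyclic graphs (DAGs) without latent variables, it suffices to compare adjacencies and unshielded colliders (Verma and Pearl 1990). For DAGs with latent variables and selection bias, Spirtes and Richardson (1997) used mixed ancestral graphs (MAGs) to decide in polynomial time whether two DAGs entail the same conditional independence relations. Spirtes, Richardson and Meek (1997) built a search on that equivalence. They observed that latent variable DAGs with the same independence relations can have different scores, and they scored a MAG in their place. This leaves the question of when two latent variable DAGs represent the same distributions, or receive the same scores.

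For linear Gaussian models there are partial answers. Stelzl (1986) and Lee and Hershberger (1990) gave rules that generate equivalent models. For bow-free acyclic path diagrams, Nowzohour et al. (2017) gave some necessary and some sufficient conditions, and van Ommen (2024) gave an efficient randomized test for having the same equality constraints. The general consistency theorems for scores in Ng et al. (2024) and Dong et al. (2025) also concern equality constraints. Dai et al. (2026) characterized distribution equivalence graphically for linear models with non-Gaussian errors.

In this paper we determine the complexity of the linear Gaussian problem. Distribution equivalence and score equivalence of latent variable DAGs are both complete for ∀∃ℝ, the second level of the theory of the real numbers. This holds even when one DAG is complete and has no latent variables, and the other entails no equality constraint. So it is already this hard to decide whether a model rules out any covariance matrix at all. We prove the same completeness for score equivalence of acyclic path diagrams, in which correlated errors take the place of latent variables and bows are allowed. Proofs are in the Appendix.

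## II. Linear Gaussian Models

### A. *DAGs and Path Diagrams*

Let G(**O**,**L**) be a DAG with measured variables **O** and latent variables **L**. Each variable is a linear combination of its parents plus an error. The coefficients are arbitrary real numbers. The errors are independent and normal, with mean zero and positive variances. The **model** M(G) is the set of covariance matrices of **O** obtained in this way. It is a subset of the cone PD of positive definite matrices, and closures are taken in PD.

An **acyclic path diagram** is a DAG over measured variables together with some edges A ↔ B. The errors have a positive definite covariance matrix, and two errors may be correlated only if their variables are joined by ↔. A pair may be joined by both kinds of edge (a **bow**). The model is defined as before. Replacing correlated errors by latent causes can change the model (Drton and Yu 2010), so we treat the two classes separately.

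### B. *Equivalence and Saturation*

For Σ\* in PD, the **misfit** of G is

$$\Delta_G(\Sigma^*)=\inf_{\Sigma\in M(G)}\ \tfrac12\sum_i(\kappa_i-1-\ln\kappa_i),$$

where the $\kappa_i$ are the eigenvalues of $\Sigma^{-1}\Sigma^*$. This is the Kullback–Leibler divergence from Σ\* to the model. It vanishes exactly on the closure of M(G). If Σ\* is the covariance matrix of a sample of size n, then up to a term common to all models, the Bayes Information Criterion (BIC) of G is

$$2n\,\Delta_G(\Sigma^*)+\dim M(G)\,\ln n.$$

Two graphs over the same measured variables are **distribution equivalent** if their models are equal. They are **score equivalent** if they have the same BIC on every sample with a nonsingular covariance matrix. Score equivalence holds exactly when the closures of the models are equal. Indeed, varying n shows that equal scores imply equal misfits, and taking the closure of a semialgebraic set changes neither its misfit nor its dimension.

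Say that Σ is **within a factor K** of Σ\* if $K^{-1}\Sigma^*\preceq\Sigma\preceq K\Sigma^*$. This relation passes to marginal covariance matrices. It also passes to conditional ones, because a conditional variance is a minimum of variances. We call G

- **saturated** if M(G) = PD;
- **densely saturated** if M(G) is dense in PD;
- **coarsely saturated** if, for some K, every member of PD is within a factor K of a member of M(G).

By the formula for the misfit, G is coarsely saturated exactly when $\Delta_G$ is bounded. A complete DAG over **O** is saturated.

### C. *The Class ∀∃ℝ*

A **∀∃ sentence** has the form ∀x ∃y φ(x,y), where x and y are real vectors and φ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The class **∀∃ℝ** consists of the problems that reduce in polynomial time to deciding such sentences. It contains $\Pi_2^p$, and hence NP and coNP.

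We use the following result of Schaefer and Štefankovič (2024), with the unit interval rescaled. It is ∀∃ℝ-complete to decide sentences

$$\Phi:\qquad \forall x\in[-1,1]^k\ \ \exists y\in[-1,1]^l\ \ f(x,y)=0,$$

where f is a polynomial of bounded degree with integer coefficients. From now on Φ is a sentence of this form.

## III. The Complexity of Equivalence

**Theorem 1:** Distribution equivalence and score equivalence of linear Gaussian DAGs with latent variables are ∀∃ℝ-complete. From Φ one can construct in polynomial time a DAG G such that:

(i) no latent variable has a parent, and M(G) has non-empty interior;

(ii) if Φ is true, then G is saturated;

(iii) if Φ is false, then the misfit of G is unbounded.

**Theorem 2:** Score equivalence of linear Gaussian acyclic path diagrams, with bows allowed, is ∀∃ℝ-complete. From Φ one can construct in polynomial time a diagram D such that:

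(i) only three variables have children, and M(D) has non-empty interior;

(ii) D is densely saturated if and only if Φ is true.

A model with non-empty interior satisfies no non-trivial polynomial equation. So these graphs entail no vanishing partial correlation, tetrad constraint or other equality constraint, and the difficulty lies entirely in inequalities. In Theorem 1 it also persists under approximation, since the worst misfit is either zero or infinite.

**Corollary:** (a) Unless NP = coNP, neither equivalence nor inequivalence, in any of the senses covered by these theorems, has polynomial size certificates that can be checked in polynomial time. (b) Deciding whether a linear Gaussian latent variable DAG is score equivalent to its own MAG is ∀∃ℝ-complete.

Conditional independence equivalence has certificates of both kinds. Inequivalence is witnessed by an adjacency, an unshielded collider or a discriminating path (Spirtes and Richardson 1997). Without selection bias, equivalence is witnessed by a short sequence of changes to edge marks (Zhang and Spirtes 2005). Part (a) excludes analogues of both, unless NP = coNP.

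The graphs we construct are dense, and the theorems make no claim about graphs of bounded degree. For path diagrams we prove hardness only for score equivalence.

## IV. Incidence Systems

An **incidence system** consists of finitely many **point** symbols and **line** symbols, a set of **incident** point–line pairs, and a subset of the points, which are called **given**. An **input** assigns a non-zero vector in ℝ³ to each given point. A **realization** of an input extends it to non-zero vectors for all the symbols, so that each incident pair has inner product zero. Distinct symbols may receive the same vector. A realization is **regular** if the gradients of these inner products, with respect to the vectors of the symbols that are not given, are linearly independent.

Lemma 1 translates Φ into an incidence system. It uses the classical geometric arithmetic of von Staudt, which also underlies the universality theorem of Mnëv (1988). Boege (2021) applied that arithmetic to Gaussian conditional independence. Dörfler et al. (2024) proved hardness over the reals for identifying the parameters of a path diagram from a specified covariance matrix.

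The additional difficulty here is that we cannot specify a covariance matrix. When Φ is true, the graph must fit every matrix, including those that bear no relation to the intended encoding.

## V. From Incidence Systems to Graphs

### A. *A DAG with Correlated Latent Variables*

To give a set of measured variables **free errors**, add as many parentless latent variables as the set has members, and make each a parent of every member. The **total error** of a member is its own error plus the contribution of these latent variables. The total errors can have any positive definite covariance matrix, and they are independent of the remaining errors.

Number the points 1, …, N. A **triple** is a set of three points incident with a common line. The DAG $G_1$ has latent variables $L=(L_1,\dots,L_N)$, joined in a complete DAG so that they can have any positive definite covariance matrix. Its measured variables are $Z=(Z_0,Z_1,Z_2,Z_3)$, a pair $Y_\tau,T_\tau$ for each triple τ, and $P_j$ for each point j. The edges are read from the following equations, where "lin" denotes a linear combination with free coefficients:

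$$
\begin{aligned}
Z_0&=\operatorname{lin}(L)+\varepsilon_0,\\
Y_\tau&=c_\tau Z_0+E_\tau,\\
T_\tau&=\textstyle\sum_{j\in\tau}\lambda_{\tau j}L_j+E'_\tau,\\
Z_i&=\operatorname{lin}(L,Z_0,Y,T)+\varepsilon_i &&(i=1,2,3),\\
P_j&=\mu_jL_j+\operatorname{lin}(Y,T)+F_j &&(j\text{ given}),\\
P_j&=\mu_jL_j+\operatorname{lin}(Y,T,Z_1,Z_2)+F_j &&(j\text{ not given}).
\end{aligned}
$$

The variables (Y,T) have free errors, with total errors (E,E′). Separately, the variables P have free errors, with total errors F.

For a random variable A, let z(A) ∈ ℝ⁴ be the coefficients of Z in the regression of A on (Z,Y,T). The last three coordinates of $z(L_j)$ play the role of the vector of point j. If $T_\tau$ is nearly a copy of $Y_\tau$, and $c_\tau$ is not small, the three latent parents of $T_\tau$ must combine to give nearly a multiple of $Z_0$. The variables P turn this into the requirement that the three points be nearly collinear.

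### B. *Two Modifications*

The DAG $G_2$ is obtained from $G_1$ by deleting the edges among the $L_j$ and adding measured variables $W=(W_1,\dots,W_N)$. Each $W_i$ is a child of every $L_j$ and of $W_1,\dots,W_{i-1}$. It is a parent of every measured variable of $G_1$. No latent variable of $G_2$ has a parent.

The DAG $G_3$ turns approximate fits into exact ones. Let X be the vector of measured variables of $G_2$. Make three additions:

1. For each $X_i$, add a parentless latent variable $U_i$ with an edge $U_i\to X_i$.
2. Add a measured vector X′ of the same length as X. Each of its members is a child of every $U_i$ and of every latent variable of $G_2$.
3. Give X free errors, and separately give X′ free errors, using new latent variables.

### C. *A Path Diagram*

Form an undirected graph Γ whose vertices are the symbols and whose edges are the incident pairs. To each symbol w that is not given, attach an **anchor** with six new vertices $a_1,a_2,a_3,b_1,b_2,b_3$. The $a_i$ are adjacent to one another, and each $b_i$ is adjacent to w, $a_1$, $a_2$ and $a_3$. The new vertices are not given. The anchor will keep the vector of w away from zero.

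The diagram D has variables $Z_1,Z_2,Z_3$, and $X_v$ for each vertex v of Γ. It has edges $Z_i\to X_v$ for every i and every v that is not given. Every pair of variables is joined by ↔, except the pairs $X_u,X_v$ for which uv is an edge of Γ.

## Appendix

**Lemma 1:** From Φ one can construct in polynomial time an incidence system, with at least four given points and at least one triple, such that:

(a) if Φ is true, the inputs that have a regular realization are dense;

(b) if Φ is false, some input has no realization;

(c) in either case, every input in some non-empty open set has a regular realization.

*Proof.* Let m be an integer larger than the sum of the absolute values of the coefficients of f. Introduce two more variables t and s, and write

$$f(x,y)-mts=f^+-f^-,$$

where $f^+$ and $f^-$ have non-negative integer coefficients.

The system is built in steps. The join p∨p′ creates a new line incident with two existing points. The meet ℓ∧ℓ′ creates a new point incident with two existing lines. A step is **proper** if the two existing vectors are linearly independent. The new vector must then be a non-zero multiple of their cross product.

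*Fixed points and lines.* The given points are h, v, o, e and $r_1,\dots,r_{k+1}$. Consider inputs in which no three of h, v, o, e are dependent. Multiplying all point vectors by an invertible matrix, and all line vectors by its inverse transpose, preserves realizations and regularity. So we may assume

$$h=(1:0:0),\qquad v=(0:1:0),\qquad o=(0,0),\qquad e=(1,1),$$

where (ξ,η) abbreviates (ξ:η:1). Proper steps construct the axes o∨h and o∨v, the diagonal o∨e, the lines h∨v and h∨e, and the points

$$c=(o\vee e)\wedge(h\vee v)=(1:1:0),\qquad b=(v\vee e)\wedge(o\vee h)=(1,0),$$

$$d=(h\vee e)\wedge(o\vee v)=(0,1),\qquad a=(d\vee c)\wedge(o\vee h)=(-1,0).$$

The points o, e, c form a triple. Call the input **general** if, in addition, no $r_i$ is proportional to a. General inputs form an open dense set. Below we consider only these. A number ξ will be represented by the point ⟨ξ⟩ = (ξ,ξ).

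*Variables.* For each scalar variable in x, t, y, s, create a point u on the axis o∨v. For the k+1 variables in x and t, put $u=(a\vee r_i)\wedge(o\vee v)$; both steps are proper. For the variables in y and s, let u be a new symbol incident with the axis. Write u = (0:α:β), and construct

$$u'=(u\vee c)\wedge(h\vee e)=(\beta-\alpha:\beta:\beta),$$

$$u''=(a\vee u)\wedge(b\vee u')=(\beta^2-\alpha^2:2\alpha\beta:\alpha^2+\beta^2).$$

These steps are proper for every u. Neither a nor c lies on o∨v, and neither b nor c lies on h∨e. The last two lines have vectors (α,−β,α) and (β,α,−β), whose cross product is displayed.

Now (v∨u″)∧(o∨e) = ⟨ξ⟩, where ξ = (β²−α²)/(α²+β²). We take ξ as the value of the variable. It ranges over exactly [−1,1]. Where |ξ| < 1, its derivative with respect to α/β is non-zero.

*Arithmetic.* From ⟨ξ⟩ and ⟨η⟩ we obtain (ξ,η) = (v∨⟨ξ⟩)∧(h∨⟨η⟩). We also have ⟨0⟩ = o and ⟨1⟩ = e. From ⟨ξ⟩, ⟨η⟩ and ⟨ζ⟩ construct in turn

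$$g=(o\vee(1,\xi))\wedge(h\vee v)=(1:\xi:0),$$

$$g'=((0,\zeta)\vee g)\wedge(v\vee\langle\eta\rangle)=(\eta,\ \xi\eta+\zeta),$$

$$(h\vee g')\wedge(o\vee e)=\langle\xi\eta+\zeta\rangle.$$

These steps are proper for all real ξ, η, ζ. Using binary expansions of the coefficients, polynomially many such operations produce $\langle f^+\rangle$ and $\langle f^-\rangle$. Finally, create a new line $v\vee\langle f^-\rangle$ and declare it incident with $\langle f^+\rangle$.

A general input determines $(x,t)\in[-1,1]^{k+1}$. Every such value occurs, as we see by placing the $r_i$ on the axis o∨v. The input has a realization exactly when f(x,y) = mts for some y and s with coordinates in [−1,1].

*Regularity.* We claim that a realization with t ≠ 0 and |s| < 1 is regular. Assign each incidence except the last to the symbol whose creation introduced it. The gradients of these one or two inner products with respect to that symbol's vector are linearly independent earlier vectors. Thus the gradients of all incidences except the last form a block triangular matrix of full row rank.

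Now vary α/β for the variable s, and recompute each later join or meet as a fixed multiple of the appropriate cross product. Along this smooth curve every incidence except the last continues to hold. The last inner product is f(x,y) − mts times a smooth non-vanishing factor, so its derivative at the realization is non-zero. Its gradient is therefore independent of the others, which proves the claim.

For (a), the general inputs with t ≠ 0 are dense, and we take f(x,y) = 0 and s = 0. For (b), take t = 0 and an x that refutes Φ. For (c), take general inputs with t close to 1, any y, and s = f(x,y)/(mt). ∴

From here on, $G_1$, $G_2$, $G_3$ and D are built from the system of Lemma 1.

**Lemma 2:** If the inputs that have a realization are dense, then $G_1$ is densely saturated.

*Proof.* Let (Z,Y,T,P) be normal with covariance matrix Σ in PD. Write $z(P_j)=(\theta_j,q_j)$ with $q_j\in\mathbb R^3$. These numbers can be changed freely while holding fixed the covariance matrix of (Z,Y,T), the other regression coefficients, and the residual covariance matrix of P. The matrix Σ depends continuously on them. So it suffices to show that arbitrarily small changes put Σ in the closure of $M(G_1)$. We proceed as follows.

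1. Change the $q_j$ of the given points so that they span ℝ³ and have a realization. Call its point vectors $p_j$.
2. Apply a linear map near the identity to all the $p_j$, and to the given $q_j$, so that every $p_j$ has a non-zero third coordinate.
3. For each j that is not given, make the third coordinate of $q_j$ non-zero, and rescale $p_j$ to have the same third coordinate.
4. For each triple choose numbers $\lambda_{\tau j}$, not all zero, with $\sum_{j\in\tau}\lambda_{\tau j}p_j=0$. Change the $\theta_j$ so that $\sum_{j\in\tau}\lambda_{\tau j}\theta_j\neq0$ for every τ.

Let $e=(e_1,e_2,e_3)$ be the residuals of $Z_1,Z_2,Z_3$ on $(Z_0,Y,T)$. Then $z(e_i)$ consists of a number $h_i$ followed by the i-th unit vector. Define

$$L_j=(\theta_j-p_j\cdot h)Z_0+p_j\cdot e.$$

It follows that

$$z(L_j)=(\theta_j,p_j),\qquad \sum_{j\in\tau}\lambda_{\tau j}L_j=\Big(\sum_{j\in\tau}\lambda_{\tau j}\theta_j\Big)Z_0.$$

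Since there is a triple, $Z_0$ is a linear function of L. Since the $p_j$ span ℝ³, so is e. Hence the equations for $Z_0,\dots,Z_3$ hold with zero errors.

Rescale the coefficients of each triple so that $\sum_j\lambda_{\tau j}L_j$ is the regression of $T_\tau$ on $Z_0$. Let (E,E′) be the residuals of (Y,T) on $Z_0$. The equations for Y and T then hold. These residuals are independent of $Z_0$ and e, and hence of L.

Let F be the residual of P on (Z,Y,T). It is independent of (L,E,E′). The variable $P_j-F_j-L_j$ is a linear function of (Z,Y,T) whose coefficients on Z are $(0,q_j-p_j)$. These all vanish if j is given. Otherwise only those of $Z_1$ and $Z_2$ can be non-zero. So the equations for P hold with $\mu_j=1$.

We have represented Σ by the equations of $G_1$, except that Cov(L) may be singular and the $\varepsilon_i$ have variance zero. Add δI to Cov(L), give each $\varepsilon_i$ variance δ, and let δ → 0. This exhibits Σ as a limit of members of $M(G_1)$. ∴

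**Lemma 3:** If $G_1$ is coarsely saturated, then every input has a realization.

*Proof.* Let K be the factor in the definition, and put σ = 1/(2K). Let the input consist of vectors $q_j$, which we may take to be unit vectors. For points that are not given, put $q_j=(0,0,1)$. For δ > 0, let Σ\* be the covariance matrix of (Z,Y,T,P) defined by

$$Y_\tau=Z_0+\sigma\zeta_\tau,\qquad T_\tau=Y_\tau+\delta\eta_\tau,\qquad P_j=q_j\cdot(Z_1,Z_2,Z_3)+\delta\nu_j,$$

where all the $Z_i,\zeta_\tau,\eta_\tau,\nu_j$ are independent standard normal variables.

Choose parameters of $G_1$ whose covariance matrix is within a factor K of Σ\*. From now on, random variables and regressions refer to these parameters, and ‖A‖ is the standard deviation of A. Constants in O(δ) may depend on K and $G_1$, but not on the parameters.

Under Σ\*, the conditional covariance matrix of Z given (Y,T) equals that of Z given Y. It is positive definite and does not depend on δ. Under the chosen parameters it is within a factor K of that matrix. Moreover,

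$$\|A\|^2\ \ge\ z(A)^{\mathsf T}\operatorname{Cov}(Z\mid Y,T)\,z(A).$$

Hence there is a constant C, independent of δ, such that for every linear combination A of measured and latent variables,

$$|z(A)|\le C\|A\|.\tag{1}$$

*The triples.* Because $E_\tau$ is independent of $Z_0$,

$$(c_\tau-1)^2/K\ \le\ (c_\tau-1)^2\|Z_0\|^2\ \le\ \|Y_\tau-Z_0\|^2\ \le\ K\sigma^2.$$

So $c_\tau\ge 1/2$. Next,

$$T_\tau-Y_\tau=\Big(\sum_{j\in\tau}\lambda_{\tau j}L_j-c_\tau Z_0\Big)+(E'_\tau-E_\tau).$$

The two terms are independent, and their sum has variance at most Kδ². So the first has variance at most Kδ². By (1),

$$\sum_{j\in\tau}\lambda_{\tau j}\,z(L_j)=(c_\tau,0,0,0)+O(\delta).\tag{2}$$

*The points.* By (1), $z(P_j)=(0,q_j)+O(\delta)$. Since F is independent of (Z,Y,T), we have $z(F_j)=0$. Write $\mu_jz(L_j)=(\theta_j,p_j)$. The equation for $P_j$ shows that $\theta_j=O(\delta)$. It also shows that $p_j=q_j+O(\delta)$ if j is given, and that otherwise the third coordinate of $p_j$ is 1 + O(δ).

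For small δ it follows that $|p_j|\ge 1/2\ge|\theta_j|$. In particular $\mu_j\ne0$. Thus $z(L_j)$ is a multiple of

$$(\hat\theta_j,\hat p_j)=(\theta_j,p_j)/|p_j|,\qquad\text{where } |\hat p_j|=1,\ \ |\hat\theta_j|\le1.$$

Absorb these multiples into the coefficients in (2), and call the results $\hat\lambda_{\tau j}$. For small δ, the first coordinate of (2) gives $\sum_j|\hat\lambda_{\tau j}|\ge1/4$. The other coordinates give $\sum_j\hat\lambda_{\tau j}\hat p_j=O(\delta)$. So the matrix with columns $\hat p_j$, j ∈ τ, has least singular value O(δ).

Let δ → 0 along a sequence on which all the $\hat p_j$ converge. The limits are unit vectors that agree with the input, and the vectors of each triple are dependent. The points incident with any one line therefore span at most a plane. Assign to that line a non-zero vector orthogonal to them. ∴

**Lemma 4:** A positive definite matrix belongs to $M(G_2)$ if and only if the conditional covariance matrix of the other measured variables given W belongs to $M(G_1)$. Hence $G_2$ is densely saturated if $G_1$ is, and $G_1$ is coarsely saturated if $G_2$ is.

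*Proof.* In $G_2$, all errors other than those of L and W are independent of (L,W). Replace every variable by its residual on W. The residual of L has a positive definite covariance matrix, and the residuals satisfy the equations of $G_1$. This proves one direction.

Conversely, let V be the vector of measured variables of $G_1$. Suppose parameters of $G_1$ give V the required conditional covariance matrix. Take W independent of all variables of $G_1$, with its required covariance matrix. Choose κ with κI ≻ Cov(L), and choose a square matrix A with Cov(AW) = κI − Cov(L). Put

$$L'=L+AW,\qquad V'=V+BW,$$

where B is the required matrix of regression coefficients on W. Then (W,V′) has the required covariance matrix, and the members of L′ are independent.

Regress each $W_i$ on L′ and $W_1,\dots,W_{i-1}$. The residuals have positive variances because Cov(L′,W) is nonsingular. They are independent of each other and of L′. Being functions of (L,W), they and L′ are also independent of the remaining errors. Each equation for a member of V becomes an equation for the corresponding member of V′, with additional terms in W. These are the equations of $G_2$.

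A positive definite matrix is parameterized homeomorphically by Cov(W), B and the conditional covariance matrix. This gives the statement about dense saturation. The statement about coarse saturation holds because a factor K passes to conditional covariance matrices. ∴

**Lemma 5:** (a) $M(G_3)$ has non-empty interior. (b) If $G_2$ is densely saturated, then $G_3$ is saturated. (c) If $G_3$ is coarsely saturated, so is $G_2$.

*Proof.* Let H consist of the $U_i$ and the latent variables of $G_2$. Solving the equations of $G_3$ gives

$$X=R+Q,\qquad X'=R'+Q'.$$

Here R and R′ are linear in H, the vector Q is an invertible linear image of the new total errors of X, and Q′ is the total error of X′. The vectors H, Q and Q′ are independent.

The vector R obeys the equations of $G_2$, with multiples of the $U_i$ as errors. So Cov(R) is always a limit of members of $M(G_2)$, and it can be made equal to any member. Once this is done, Cov(Q) and Cov(Q′) can be any positive definite matrices, and R′ can be any linear image of R.

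Let Σ be a positive definite matrix over (X,X′). Suppose some Ψ in $M(G_2)$ satisfies

$$\Sigma_{XX}-\Psi\succ0,\qquad \Sigma_{X'X'}-\Sigma_{X'X}\Psi^{-1}\Sigma_{XX'}\succ0.\tag{3}$$

Take Cov(R) = Ψ and $R'=\Sigma_{X'X}\Psi^{-1}R$. Take the two matrices in (3) as Cov(Q) and Cov(Q′). The resulting covariance matrix is Σ, so Σ is in $M(G_3)$.

For fixed Ψ, the conditions (3) hold on a non-empty open set of matrices Σ. This proves (a). If $G_2$ is densely saturated, then for any Σ we can choose Ψ in $M(G_2)$ with $\Psi\prec\Sigma_{XX}$ and arbitrarily close to $\Sigma_{XX}$. The second matrix in (3) then approaches a Schur complement of Σ, which is positive definite. This proves (b).

For (c), let K be a factor for $G_3$, and let Ψ\* be any positive definite matrix over X. Extend it to a matrix Σ\* over (X,X′) under which X′ − X is independent of X and has covariance matrix Ψ\*/(2K²). Choose parameters of $G_3$ within a factor K of Σ\*. The three terms in

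$$X'-X=(R'-R)-Q+Q'$$

are independent. So $\operatorname{Cov}(Q)\preceq\operatorname{Cov}(X'-X)\preceq\Psi^*/(2K)$. Since Cov(R) = Cov(X) − Cov(Q),

$$\Psi^*/(2K)\ \preceq\ \operatorname{Cov}(R)\ \preceq\ K\Psi^*.$$

Because Cov(R) is a limit of members of $M(G_2)$, one of those members is within a factor 3K of Ψ\*. ∴

We now turn to D. A **Gram problem** (q,c) consists of a vector $q_v\in\mathbb R^3$ for each given point v and a number $c_{uv}$ for each edge uv of Γ. A **solution** assigns a vector $p_v\in\mathbb R^3$ to every vertex, with $p_v=q_v$ at given points and $p_u\cdot p_v=c_{uv}$ on edges.

**Lemma 6:** There is a continuous open map from PD onto the space of Gram problems such that Σ is in M(D) if and only if its image has a solution.

*Proof.* Write $Z=(Z_1,Z_2,Z_3)$ and $\tilde Z=\Sigma_{ZZ}^{-1/2}Z$. For each vertex v, write $X_v=q_v\cdot\tilde Z+\tilde X_v$, with $\tilde X_v$ uncorrelated with Z. Put $c_{uv}=-\operatorname{Cov}(\tilde X_u,\tilde X_v)$.

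The matrix Σ is parameterized homeomorphically by $\Sigma_{ZZ}$, all the $q_v$, and $\operatorname{Cov}(\tilde X)$. In these coordinates our map is a coordinate projection, so it is continuous and open. It is onto because a symmetric matrix with prescribed off-diagonal entries is positive definite when its diagonal is large.

For any choice of edge coefficients, the implied errors are an invertible linear image of the variables, so their covariance matrix is positive definite. The error of $X_v$ is $p_v\cdot\tilde Z+\tilde X_v$, where $p_v=q_v$ if v is given and $p_v$ is arbitrary otherwise. The only requirement of D is that these errors be uncorrelated on the edges of Γ. This says that $p_u\cdot p_v=c_{uv}$. ∴

For the anchor at w, let C be the 3×3 matrix with entries $c_{b_ia_j}$, and let d be the vector with entries $c_{b_iw}$. The anchor is **non-degenerate** if C is invertible and $\alpha=C^{-1}d$ has no zero coordinate. This is an open dense condition on the numbers attached to its edges. Put $g_{ij}=\alpha_i\alpha_jc_{a_ia_j}$ for i ≠ j.

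**Lemma 7:** The equations of a non-degenerate anchor at w imply $|p_w|^2\ge2\sum_{i<j}g_{ij}$. They can be satisfied for every $p_w$ of sufficiently large norm.

*Proof.* Let A and B have columns $p_{a_i}$ and $p_{b_i}$. The equations involving the $b_i$ are $B^{\mathsf T}A=C$ and $B^{\mathsf T}p_w=d$. They can be solved for B exactly when A is invertible and $p_w=A\alpha$. Put $n_i=\alpha_ip_{a_i}$. The anchor can then be satisfied exactly when some basis $n_1,n_2,n_3$ has sum $p_w$ and has $n_i\cdot n_j=g_{ij}$ for i ≠ j. Expanding $|n_1+n_2+n_3|^2$ gives the inequality.

Conversely, form the symmetric matrix with off-diagonal entries $g_{ij}$ and with each diagonal entry equal to $(|p_w|^2-2\sum_{i<j}g_{ij})/3$. When $|p_w|$ is large it is positive definite, and so it is the Gram matrix of a basis. The sum of that basis has norm $|p_w|$. Rotate the basis so that the sum is $p_w$. ∴

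**Lemma 8:** (a) If an input q has a regular realization and all anchors are non-degenerate, then (q,c) has a solution. (b) If an input q has no realization, then for some c, no Gram problem sufficiently near (q,c) has a solution.

*Proof.* (a) We adapt the familiar argument that a homogeneous quadratic map with a regular zero is onto. No incident pair consists of two given symbols. For ρ > 0, replace $c_{uv}$ on an incident pair by $c_{uv}/\rho$ if one member is given, and by $c_{uv}/\rho^2$ otherwise. By regularity and the implicit function theorem, for large ρ these equations have solutions that converge to the realization as ρ → ∞.

Multiply the vectors of all symbols that are not given by ρ. The original equations now hold on all incident pairs, and the norms of these vectors tend to infinity. For large ρ, Lemma 7 supplies the vectors of every anchor.

(b) Put $c_{uv}=0$ on incident pairs. In each anchor put C = I, d = (1,1,1) and $c_{a_ia_j}=1$. Suppose a sequence of Gram problems with solutions converges to (q,c). By Lemma 7, eventually $|p_w|\ge1$ for every symbol w that is not given. Normalize these vectors to unit length. The inner products on incident pairs still tend to zero. A convergent subsequence therefore yields a realization of q, which is a contradiction. ∴

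The upper bound follows the formulation of model comparison by quantified sentences in Geiger and Meek (1999).

**Lemma 9:** Distribution equivalence and score equivalence belong to ∀∃ℝ when each of the two graphs is a latent variable DAG or an acyclic path diagram.

*Proof.* Let B be the matrix of coefficients, Ω the covariance matrix of the errors, and C the covariance matrix of all the variables. Legal values are described by the zero patterns of B and Ω, together with

$$(I-B)\,C\,(I-B)^{\mathsf T}=\Omega,\qquad \Omega=AA^{\mathsf T},\qquad AA'=I,$$

where A and A′ are auxiliary square matrices. This description has polynomial size.

One model is included in another if and only if, for all legal values for the first graph, there are legal values for the second with the same $C_{\mathbf{OO}}$. For inclusion of closures, also quantify universally over δ > 0, and require the two matrices to agree within δ. Both are ∀∃ sentences. The conjunction of the two inclusions can be written as a single ∀∃ sentence. ∴

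*Proof of Theorem 1.* Take $G=G_3$, which can be constructed in polynomial time. Part (i) follows from the construction and Lemma 5(a).

If Φ is true, then $G_1$ is densely saturated by Lemmas 1(a) and 2. By Lemma 4 so is $G_2$, and by Lemma 5(b) G is saturated.

If the misfit of G is bounded, then $G_1$ is coarsely saturated by Lemmas 5(c) and 4. Every input then has a realization by Lemma 3, and Φ is true by Lemma 1(b). This proves (iii).

So G is equivalent to a complete DAG over its measured variables, in either sense, exactly when Φ is true. Together with Lemma 9, this proves completeness. ∴

*Proof of Theorem 2.* Only $Z_1,Z_2,Z_3$ have children in D. By Lemmas 1(c) and 8(a), the Gram problems with solutions contain a non-empty open set. If Φ is true they are dense, by Lemmas 1(a) and 8(a). If Φ is false they miss a non-empty open set, by Lemmas 1(b) and 8(b).

Each of these properties passes to the inverse image under a continuous open surjection. Lemma 6 therefore gives (i) and (ii). So D is score equivalent to a complete DAG exactly when Φ is true, and Lemma 9 completes the proof. ∴

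*Proof of the Corollary.* Each of the problems is both NP-hard and coNP-hard. If it belonged to either class, the two classes would be equal. This proves (a).

The DAG of Theorem 1 entails no conditional independence relation among its measured variables, so its MAG is complete. The Gaussian model of a complete MAG is PD (Richardson and Spirtes 2002). This gives hardness in (b). The MAG of a latent variable DAG is an acyclic path diagram that can be computed in polynomial time (Spirtes and Richardson 1997), so Lemma 9 gives membership. ∴
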